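\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\title{A Short Proof of the CUSUM Limit Theorem\\ for Functional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of random curves can change its covariance while keeping its mean. Jiao, Frostig and Ombao test for such a change with a cumulative sum (CUSUM) statistic. Their main theorem identifies its null limit as the supremum of a weighted series of squared Brownian bridges. We give a short proof of this theorem from Doob's inequality and Donsker's theorem for i.i.d.\ random vectors. The proof rests on one observation: the sum over a block of observations is within a constant, in mean square, of a function of that block's own innovations, whatever the length of the block. No limit theorem for dependent variables and no weak convergence theory for Hilbert space valued processes is used. Four moments suffice in place of eight, and the same estimate gives consistency under the alternative.

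\medskip
\textbf{Key words}: Change point analysis; Covariance function; Donsker's theorem; Independent blocks; Weak dependence.
\end{abstract}

\section{Introduction}

Recordings that are cut into epochs are naturally treated as sequences of random functions. For brain signals the mean function carries little information, so a structural break has to be sought in the covariance. With this application in view, Jiao et al.~(2020) studied a CUSUM test that uses the whole covariance function of weakly dependent curves. The critical values of the test come from their Theorem~1, which gives the limit of the statistic when there is no break. This article is about the proof of that theorem.

Several related tests are available. For a change in the mean, Sharipov et al.~(2016) and Aue et al.~(2018) analyzed CUSUM statistics without dimension reduction, and Kirch et al.~(2026) studied weighted versions. For a change in the covariance, Stoehr et al.~(2019) considered both projected and fully functional statistics, and Dette and Kokot (2020) worked with the supremum norm.

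Null limits of this kind are usually deduced from an invariance principle for dependent random functions, which carries nearly all of the difficulty. Berkes et al.~(2013) proved such a principle through $m$-dependent approximation, and Jirak (2013) weakened their conditions. A second approach is the martingale approximation of Gordin (1969). It was developed further by Peligrad and Utev (2005) and Gordin and Peligrad (2011), and in infinite dimensions by Dedecker and Merlev\`ede (2003) and Cuny (2017). Both approaches replace the data by another \emph{dependent} sequence, for which a limit theorem must then be proved.

We pass directly to independent variables. The sample is cut into adjacent blocks of length $m$, with no gaps, and each block sum is replaced by a function of the innovations in that block. A block sum has size $\sqrt m$, whereas the replacement costs a constant. Doob's inequality shows that these costs accumulate only as the square root of the number of blocks. For large $m$ the problem is therefore one about an i.i.d.\ random walk.

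The article provides the following.
\begin{itemize}
\item A complete proof of Theorem 1 of Jiao et al.~(2020), including the effect of the estimated mean, in which the only limit theorem used is Donsker's.
\item One inequality that handles the serial dependence, the infinite dimension and the estimated mean.
\item The behavior of the test and of the estimated change point under the alternative, as a direct consequence of that inequality.
\end{itemize}

Section~\ref{s2} fixes the notation and states the two classical results that we use. Section~\ref{s3} contains the theorems and the two lemmas behind them. Section~\ref{s4} compares the argument with earlier ones, and Section~\ref{s5} concludes. All proofs are in the supplement at the end of the article.

\section{Preliminaries}
\label{s2}

All Hilbert spaces are real and separable, and all their norms are written $\|\cdot\|$. For a random element $U$, put $\nu_p(U)=(E\|U\|^p)^{1/p}$ and $\nu=\nu_2$. For $x,y\in L^2(\T)$, where $\T\subset\mathbb R$, let $(x\otimes y)(t,s)=x(t)y(s)$, so that $\|x\otimes y\|=\|x\|\|y\|$. We use the same notation for functions on $\T\times\T$, and we identify kernels with their integral operators.

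Let $\{\epsilon_i\colon i\in\mathbb Z\}$ be i.i.d.\ innovations in a measurable space, let $\{\epsilon_i^*\}$ be an independent copy, and put $\F_k=\sigma(\epsilon_i\colon i\le k)$. A \emph{Bernoulli shift} is a sequence $Z_i=g(\epsilon_i,\epsilon_{i-1},\ldots)$ with $g$ measurable. Resampling the innovations up to time $0$ gives
\[
Z_i^*=g(\epsilon_i,\ldots,\epsilon_1,\epsilon_0^*,\epsilon_{-1}^*,\ldots),\qquad i\ge1 .
\]
This variable has the law of $Z_i$ and is independent of $\F_0$.

We use two textbook results.

\textbf{Doob's inequality.} A square integrable martingale $M_1,\ldots,M_n$ in a Hilbert space satisfies $\nu(\max_k\|M_k\|)\le2\nu(M_n)$. This is the real inequality applied to the submartingale $\|M_k\|$.

\textbf{Donsker's theorem} (see Whitt, 2002, Section 4.3). Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ centered vectors in $\mathbb R^D$ with covariance matrix $\Gamma$. Then $n^{-1/2}\sum_{j\le[n\theta]}\xi_j$, $0\le\theta\le1$, converges in distribution in the Skorokhod space to $\Gamma^{1/2}$ times a standard Brownian motion in $\mathbb R^D$.

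For a bounded path $x$ on $[0,1]$, define
\[
\Phi(x)=\sup_{0\le\theta\le1}\|x(\theta)-\theta x(1)\|,
\qquad\text{so that}\qquad
|\Phi(x)-\Phi(x')|\le2\sup_\theta\|x(\theta)-x'(\theta)\|.
\]
Skorokhod convergence to a continuous path is uniform. Hence Donsker's theorem gives
\begin{equation}
\label{donsker}
\Phi\Big(n^{-1/2}\sum_{j\le[n\,\cdot\,]}\xi_j\Big)\overset{\mathcal D}\longrightarrow
L(\Gamma):=\sup_{0\le\theta\le1}\big\|\Gamma^{1/2}(B_1(\theta),\ldots,B_D(\theta))'\big\|.
\end{equation}
Here and below, $B_1,B_2,\ldots$ are independent standard Brownian bridges.

\section{Main results}
\label{s3}

\subsection{Testing procedure and its limits}

We observe curves $Y_1,\ldots,Y_N$ in $L^2(\T)$ with a common mean $\mu$. Their covariance function is $C^{(1)}$ up to time $k^*=[N\theta^*]$ and $C^{(2)}$ afterwards, where $0<\theta^*<1$. With $\Delta_c=C^{(1)}-C^{(2)}$, the hypotheses are $H_0\colon\|\Delta_c\|=0$ and $H_a\colon\|\Delta_c\|>0$.

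\begin{assumption}
\label{a1}
Under $H_0$, $\{Y_i\}$ is a Bernoulli shift with
\[
\nu_4(Y_0)<\infty,\qquad \sum_{i\ge1}\nu_4(Y_i-Y_i^*)<\infty .
\]
Under $H_a$, $Y_i$ follows one such shift for $i\le k^*$ and another for $i>k^*$.
\end{assumption}

\begin{remark}
Assumption 1 of Jiao et al.~(2020) imposes these two conditions with $(E\|\cdot\|_{L^4(\T)}^8)^{1/8}$ in place of $\nu_4$. Their pair $(Y_i,Y_{i,m})$ has the law of our $(Y_m,Y_m^*)$. Since $\|x\|\le|\T|^{1/4}\|x\|_{L^4(\T)}$, their assumption implies ours on any domain of finite measure, such as the unit interval of their examples.

Finite measure is implicit in their formulation, because without it the limit in Theorem~\ref{th1} can be infinite. To see this, take disjoint intervals $I_n$ of length $n$, and i.i.d.\ symmetric curves equal to $\pm n^{-1/4}\mathbf 1_{I_n}$ with probability proportional to $n^{-2}$. Then $\|Y_i\|_{L^4}=1$ and $E\|Y_i\|^2<\infty$, but the eigenvalues $\rho_d$ defined below have infinite sum. Under Assumption~\ref{a1} as stated here, $\T$ may have infinite measure.
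\end{remark}

Let $\hat\mu$ be the sample mean and $X_i=(Y_i-\hat\mu)\otimes(Y_i-\hat\mu)$. Define
\[
\Delta_k=\sum_{i=1}^kX_i-\frac kN\sum_{i=1}^NX_i,\qquad
T_N(\theta)=\frac1N\|\Delta_{[N\theta]}\|^2 .
\]
The estimated change point $\hat\theta_N^*$ is the smallest maximizer of the step function $T_N$, and the test statistic is $T_N(\hat\theta^*_N)=\max_\theta T_N(\theta)$.

To describe the limit, put
\begin{equation}
\label{Z}
y_i=Y_i-\mu,\qquad Z_i=y_i\otimes y_i-E(y_i\otimes y_i).
\end{equation}
Under $H_0$ the long-run covariance is $LC_X=\sum_{h\in\mathbb Z}E(Z_0\otimes Z_h)$. We shall see that it is a nonnegative operator of finite trace on $L^2(\T\times\T)$. Let $\rho_1\ge\rho_2\ge\cdots\ge0$ be its eigenvalues, with orthonormal eigenfunctions $\psi_1,\psi_2,\ldots$. Repeated and zero eigenvalues are allowed.

\begin{theorem}[Jiao et al., 2020, Theorem 1]
\label{th1}
If Assumption~\ref{a1} and $H_0$ hold, then, as $N\to\infty$,
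\[
T_N(\hat\theta_N^*)\overset{\mathcal D}\longrightarrow\sup_{0\le\theta\le1}\sum_{d=1}^\infty\rho_dB_d^2(\theta),
\]
and the limit is finite almost surely.
\end{theorem}

The next statement contains their Theorems 2 and 4 and their Corollary 2.

\begin{theorem}
\label{th2}
Let $q(\theta)=\min(\theta,\theta^*)-\theta\theta^*$. If Assumption~\ref{a1} and $H_a$ hold, then
\[
\sup_{0\le\theta\le1}\Big|\{T_N(\theta)/N\}^{1/2}-q(\theta)\|\Delta_c\|\Big|=O_p(N^{-1/2}).
\]
Consequently $T_N(\hat\theta^*_N)\to\infty$ and $\hat\theta_N^*\to\theta^*$ in probability.
\end{theorem}

Both theorems also hold when $X_i$ is centered at $\mu$ instead of $\hat\mu$. In that case the remainder $r_k$ in the proofs is absent.

\subsection{Approximation by independent blocks}

In the two lemmas below, $\{Z_i\}$ is any centered Bernoulli shift in a Hilbert space such that
\begin{equation}
\label{A}
\nu(Z_0)<\infty,\qquad A:=\sum_{i\ge1}\nu(Z_i-Z_i^*)<\infty,
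\end{equation}
and $S_k=Z_1+\cdots+Z_k$.

\begin{lemma}
\label{l1}
Let $m\ge1$.
\begin{itemize}
\item[(a)] There is a centered function $U$ of $\epsilon_1,\ldots,\epsilon_m$ with $\nu(S_m-U)\le A$.
\item[(b)] Let $V_j=v(\epsilon_{(j-1)m+1},\ldots,\epsilon_{jm})$, $j\ge1$, be centered and square integrable, and put $R_k=S_{km}-\sum_{j\le k}V_j$. Then, for all $n\ge1$,
\[
\nu\Big(\max_{k\le n}\|R_k\|\Big)\le\sqrt n\,\{2\nu(S_m-V_1)+5A\}.
\]
\end{itemize}
\end{lemma}

The $V_j$ are i.i.d., and $A$ does not depend on $m$. We are free to choose $v$, and we shall take $V_1$ to be a finite-dimensional projection of $U$. This removes the dependence and the infinite dimension in the same step. The choice $m=1$, $v=0$ gives
\begin{equation}
\label{max}
\max_{k\le N}\|S_k\|=O_p(\sqrt N).
\end{equation}

\begin{lemma}
\label{l2}
The series $\sum_{h\in\mathbb Z}E(Z_0\otimes Z_h)$ converges absolutely in trace norm, and $m^{-1}E(S_m\otimes S_m)$ tends to its sum in that norm. In particular, the sum is a nonnegative operator of finite trace.
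\end{lemma}

\section{Comparison with other approaches}
\label{s4}

Jiao et al.~(2020) defer their proof to a supplement that we have not seen. We therefore compare with the two established routes to Theorem~\ref{th1}.

\begin{itemize}
\item[(1.)] The $m$-dependent route (Berkes et al., 2013) needs a maximal inequality for the approximation error, an invariance principle for $m$-dependent random functions, and a passage to the limit among Gaussian processes in a Hilbert space. Here the approximating variables are independent and finite-dimensional from the outset. The Gaussian limits are compared through $D\times D$ matrices.
\item[(2.)] The martingale route is the shortest one that we know in the literature. Condition \eqref{A} yields Gordin's decomposition, after which one needs the invariance principle for martingales with stationary ergodic differences (see Cuny, 2017, for the vector valued case). Even in finite dimension, this calls on the ergodicity of the shift, the ergodic theorem and the martingale functional central limit theorem. Here these are replaced by Lemma~\ref{l1}(a), which is a single conditional expectation, and by the i.i.d.\ theorem. A martingale appears only to bound an error.
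\end{itemize}

The ingredients are classical. The martingale in Lemma~\ref{l1}(b) is a finite-horizon form of Gordin's (1969), and fixed blocks are combined with martingales in Peligrad and Utev (2005). Conditioning on finitely many innovations is the method of Billingsley (1968, Section 21), and resampling innovations is the coupling of Wu (2005). The transfer of weak dependence from $Y_i$ to $Y_i\otimes Y_i$ is in H\"ormann and Kokoszka (2010). Lemma~\ref{l2} is standard; see B\"ucher and Decker (2026, Lemma D.7) for a related statement with a rate. Our contribution is to use gap-free independent blocks, through Lemma~\ref{l1}, to bypass the invariance principle for dependent data. We do not claim that the weaker moment condition is new, since it can also be reached through the martingale results cited above.

\section{Conclusion and Future Work}
\label{s5}

The null limit of the covariance CUSUM statistic follows from Donsker's theorem and one application of Doob's inequality. The dependence enters only through the constant $A$, which bounds the effect of the past on any future partial sum. We have not treated the estimation of $LC_X$ or the limit law of the estimated break date (Theorems 3 and 5 of Jiao et al., 2020). Since Lemma~\ref{l1} is non-asymptotic, it may also be useful for deriving rates in Theorem~\ref{th1}.

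\appendix
\section{Supplement: Proofs}

\subsection*{Proof of Lemma~\ref{l1}}

Let $S_m^*=Z_1^*+\cdots+Z_m^*$. By the triangle inequality, $\nu(S_m-S_m^*)\le A$ for every $m$. We condition this bound once on $\F_m$ and once on $\F_0$.

(a) Take $U=E(S_m^*\mid\F_m)$. This integrates out the starred innovations, so $U$ is a centered function of $\epsilon_1,\ldots,\epsilon_m$. Moreover $S_m-U=E(S_m-S_m^*\mid\F_m)$, so $\nu(S_m-U)\le A$.

(b) For every $l\ge1$, the sum $S_l^*$ is centered and independent of $\F_0$. Hence $E(S_l\mid\F_0)=E(S_l-S_l^*\mid\F_0)$, and $\nu\{E(S_l\mid\F_0)\}\le A$. By stationarity, the variables
\[
G_k=E(S_{nm}-S_{km}\mid\F_{km}),\qquad 1\le k\le n,
\]
satisfy $\nu(G_k)\le A$.

Consider the martingale $M_k=E(R_n\mid\F_{km})$. For $j>k$, $V_j$ is centered and independent of $\F_{km}$, so
\[
M_k=R_k+G_k .
\]
Each $R_k-R_{k-1}$ has the law of $S_m-V_1$. Thus $M_n$ is a sum of $n$ orthogonal terms $M_1,M_2-M_1,\ldots,M_n-M_{n-1}$, each of $\nu$-norm at most $\nu(S_m-V_1)+2A$. Doob's inequality and the bound $\max_k\|G_k\|^2\le\sum_k\|G_k\|^2$ give
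\[
\nu\Big(\max_{k\le n}\|R_k\|\Big)\le2\nu(M_n)+A\sqrt n\le\sqrt n\,\{2\nu(S_m-V_1)+5A\}.\tag*{$\square$}
\]

\subsection*{Proof of Lemma~\ref{l2}}

For $h\ge1$, $Z_h^*$ is centered and independent of $Z_0$, so $E(Z_0\otimes Z_h)=E\{Z_0\otimes(Z_h-Z_h^*)\}$. The trace norm of $x\otimes y$ is $\|x\|\|y\|$. Hence this operator has trace norm at most $\nu(Z_0)\nu(Z_h-Z_h^*)$, which is summable. Negative lags give the adjoints, and lag $0$ has trace norm $\nu(Z_0)^2$. Now apply dominated convergence to
\[
m^{-1}E(S_m\otimes S_m)=\sum_{|h|<m}(1-|h|/m)\,E(Z_0\otimes Z_h).\tag*{$\square$}
\]

\subsection*{Proof of Theorem~\ref{th1}}

Take $y_i$ and $Z_i$ from \eqref{Z}, and let $S_k=Z_1+\cdots+Z_k$. The sequence $\{y_i\}$ satisfies \eqref{A}. So does $\{Z_i\}$, because $\|Z_i-Z_i^*\|\le(\|y_i\|+\|y_i^*\|)\|y_i-y_i^*\|$, and the Cauchy--Schwarz inequality then gives
\[
\nu(Z_i-Z_i^*)\le2\nu_4(y_0)\,\nu_4(Y_i-Y_i^*).
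\]
Below, $A$ is the constant for $\{Z_i\}$. By Lemma~\ref{l2}, $\sum_d\rho_d<\infty$.

\emph{Step 1: the estimated mean.} Put $\bar y=\hat\mu-\mu$ and $u_k=\sum_{i\le k}(y_i-\bar y)$. Expand $X_i=(y_i-\bar y)\otimes(y_i-\bar y)$. Terms that do not depend on $i$ cancel in $\Delta_k$, so
\begin{equation}
\label{cusum}
\Delta_k=S_k-\frac kNS_N-r_k,\qquad r_k=u_k\otimes\bar y+\bar y\otimes u_k .
\end{equation}
By \eqref{max} applied to $\{y_i\}$, we have $\max_k\|u_k\|=O_p(N^{1/2})$ and $\|\bar y\|=O_p(N^{-1/2})$. Thus $\max_k\|r_k\|=O_p(1)$. With $W_N(\theta)=N^{-1/2}S_{[N\theta]}$, it follows that
\begin{equation}
\label{red}
\big|T_N(\hat\theta_N^*)^{1/2}-\Phi(W_N)\big|\le N^{-1/2}\Big(\max_k\|r_k\|+\|S_N\|/N\Big)\overset{p}\longrightarrow0 .
\end{equation}

\emph{Step 2: an i.i.d.\ random walk.} Fix $D$ and $m$, and let $P$ be the orthogonal projection onto the span of $\psi_1,\ldots,\psi_D$. Take $V_1=PU$, with $U$ from Lemma~\ref{l1}(a), and let $V_j$ be the same function of the $j$th block of innovations. Then
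\begin{equation}
\label{V}
\nu(PS_m-V_1)\le A .
\end{equation}
Put $n=[N/m]$ and $\widetilde W_N(\theta)=N^{-1/2}\sum_{j\le[n\theta]}V_j$. Since $nm/N\to1$, \eqref{donsker} gives $\Phi(\widetilde W_N)\overset{\mathcal D}\to L(\Gamma_m)$, where $\Gamma_m$ is the covariance matrix of $m^{-1/2}V_1$ in the basis $\psi_1,\ldots,\psi_D$.

Because $0\le[N\theta]-m[n\theta]\le2m$,
\[
\sup_\theta\|W_N(\theta)-\widetilde W_N(\theta)\|\le\frac{2m}{\sqrt N}\max_{i\le N}\|Z_i\|+\frac1{\sqrt N}\max_{k\le n}\|R_k\| .
\]
The first term tends to $0$ in probability, since $\nu(Z_0)<\infty$ implies $N\Pr(\|Z_0\|>\eta\sqrt N)\to0$ for every $\eta>0$. By Lemma~\ref{l1}(b) and \eqref{V}, the second term has expectation at most
\[
e_m=m^{-1/2}\{2\nu(S_m-PS_m)+7A\}.
\]
Since $\Phi$ is $2$-Lipschitz, every bounded $1$-Lipschitz function $\varphi\colon\mathbb R\to\mathbb R$ therefore satisfies
\begin{equation}
\label{bl}
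\limsup_{N\to\infty}\big|E\varphi(\Phi(W_N))-E\varphi(L(\Gamma_m))\big|\le2e_m .
\end{equation}

\emph{Step 3: let $m\to\infty$, then $D\to\infty$.} By Lemma~\ref{l2}, as $m\to\infty$,
\[
m^{-1}\nu(S_m-PS_m)^2\to\operatorname{tr}\{(I-P)LC_X\}=\sum_{d>D}\rho_d,
\]
and the covariance matrix of $m^{-1/2}PS_m$ tends to $\operatorname{diag}(\rho_1,\ldots,\rho_D)$. By \eqref{V}, $\Gamma_m$ has the same limit. The square root is continuous on nonnegative matrices, so almost surely
\[
L(\Gamma_m)\to L_D:=\sup_\theta\Big\{\sum_{d\le D}\rho_dB_d^2(\theta)\Big\}^{1/2}.
\]
Hence \eqref{bl} yields
\[
\limsup_{N\to\infty}\big|E\varphi(\Phi(W_N))-E\varphi(L_D)\big|\le4\Big(\sum_{d>D}\rho_d\Big)^{1/2}.
\]
As $D\to\infty$, the right side tends to $0$, and $L_D^2$ increases to $L_\infty^2:=\sup_\theta\sum_{d\ge1}\rho_dB_d^2(\theta)$. This variable is finite almost surely, since its mean is at most $E\{\sup_\theta B_1^2(\theta)\}\sum_d\rho_d$. Therefore $E\varphi(\Phi(W_N))\to E\varphi(L_\infty)$ for every bounded Lipschitz $\varphi$, that is, $\Phi(W_N)\overset{\mathcal D}\to L_\infty$. Combine this with \eqref{red} and square. \hfill$\square$

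\subsection*{Proof of Theorem~\ref{th2}}

Apply \eqref{max} to each of the two regimes. The partial sums of $\{y_i\}$ and of $\{Z_i\}$ are then again $O_p(\sqrt N)$, uniformly in $k\le N$. Identity \eqref{cusum} now has the additional term $\{\min(k,k^*)-kk^*/N\}\Delta_c$ on its right side, which is the CUSUM of $E(y_i\otimes y_i)$. Hence
\[
\sup_\theta\big\|\Delta_{[N\theta]}-Nq(\theta)\Delta_c\big\|=O_p(\sqrt N).
\]
Dividing by $N$ gives the first claim. The other two follow because $q(\theta^*)>0$ and $q(\theta^*)-q(\theta)\ge\min(\theta^*,1-\theta^*)\,|\theta-\theta^*|$. \hfill$\square$

\section*{References}
\small\setlength{\parskip}{0.35em}

Aue, A., Rice, G.\ and S\"onmez, O.\ (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J.\ R.\ Stat.\ Soc.\ B} 80, 509--529.

Berkes, I., Horv\'ath, L.\ and Rice, G.\ (2013). Weak invariance principles for sums of dependent random functions. \emph{Stochastic Process.\ Appl.} 123, 385--403.

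Billingsley, P.\ (1968). \emph{Convergence of Probability Measures}. Wiley.

B\"ucher, A.\ and Decker, C.\ (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.

Cuny, C.\ (2017). Invariance principles under the Maxwell--Woodroofe condition in Banach spaces. \emph{Ann.\ Probab.} 45, 1578--1611.

Dedecker, J.\ and Merlev\`ede, F.\ (2003). The conditional central limit theorem in Hilbert spaces. \emph{Stochastic Process.\ Appl.} 108, 229--262.

Dette, H.\ and Kokot, K.\ (2020). Detecting relevant differences in the covariance operators of functional time series -- a sup-norm approach. arXiv:2006.07291.

Gordin, M.\ I.\ (1969). The central limit theorem for stationary processes. \emph{Soviet Math.\ Dokl.} 10, 1174--1176.

Gordin, M.\ and Peligrad, M.\ (2011). On the functional central limit theorem via martingale approximation. \emph{Bernoulli} 17, 424--440.

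H\"ormann, S.\ and Kokoszka, P.\ (2010). Weakly dependent functional data. \emph{Ann.\ Statist.} 38, 1845--1884.

Jiao, S., Frostig, R.\ D.\ and Ombao, H.\ (2020). Break point detection for functional covariance. arXiv:2006.13887.

Jirak, M.\ (2013). On weak invariance principles for sums of dependent random functionals. \emph{Statist.\ Probab.\ Lett.} 83, 2291--2296.

Kirch, C., Rano\v{s}ov\'a, H.\ and Wendler, M.\ (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Peligrad, M.\ and Utev, S.\ (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann.\ Probab.} 33, 798--815.

Sharipov, O., Tewes, J.\ and Wendler, M.\ (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad.\ J.\ Statist.} 44, 300--322.

Stoehr, C., Aston, J.\ A.\ D.\ and Kirch, C.\ (2019). Detecting changes in the covariance structure of functional time series with application to fMRI data. arXiv:1903.00288.

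Whitt, W.\ (2002). \emph{Stochastic-Process Limits}. Springer.

Wu, W.\ B.\ (2005). Nonlinear system theory: another look at dependence. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 102, 14150--14154.

\end{document}
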